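\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\im}{im}

\title{Determinantal Jet Schemes via Cascading Leibniz Rank Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The jet schemes of a determinantal variety parameterize the $m\times n$ matrices over $\F[t]/(t^k)$ whose minors of size $r+1$ vanish. Their irreducible components are known as sets, but the coordinate rings of these components have been understood only in special cases. For $r=1$ and $k=2$, Jonov proved that the principal component is Cohen--Macaulay, and Ghorpade, Jonov and Sethuraman found that its Hilbert series is the square of that of the determinantal variety. We settle the general case.

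For all $m,n,r,k$ and in every characteristic, we prove that each irreducible component is normal and Cohen--Macaulay, and that its Hilbert series is a product of $k$ Hilbert series of classical determinantal varieties. For the principal component, this product is a $k$-th power. In characteristic zero we also give generators for the prime ideal of each component, and deduce that the jet ideals of maximal minors are prime. We start from the bound that the Leibniz rule places on the ranks of the derivatives of a low-rank matrix. A cascade of such bounds cuts out each component, and exhibits it as a retract of a slice of a nilpotent orbit closure.
\end{abstract}

\section{Introduction}

Let $\F$ be an algebraically closed field, let $1\le m\le n$, and let $X_r\subseteq\F^{m\times n}$ be the variety of matrices of rank at most $r$. It is normal and Cohen--Macaulay, and its equations and its Hilbert series $H_r(z)$ are classical \cite{BV88}. If a matrix moves inside $X_r$, its first $k$ Taylor coefficients give a point of the affine space
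\[
\cM=\{L(t)=L_0+L_1t+\dots+L_{k-1}t^{k-1} : L_i\in\F^{m\times n}\}.
\]
For $r<m$, the \emph{jet scheme} $X_{r,k}\subseteq\cM$ is defined by the coefficients of $t^0,\dots,t^{k-1}$ in the minors of $L(t)$ of size $r+1$. Its \emph{principal component} is the closure of the set of its points with $\rank L_0=r$. A special case arose in the study of commuting matrices \cite{NS99}. Ko\v{s}ir and Sethuraman \cite{KS05a} and Yuen \cite{Yue07} showed that $X_{r,k}$ is usually reducible, and Docampo \cite{Doc13} identified all of its components as orbit closures. Much less is known about their coordinate rings. For $m=n=r+1$, the jet scheme is a complete intersection \cite{KS05a}. For $r=1$ and $k=2$, Jonov \cite{Jon11} used a Gr\"obner basis from \cite{KS05b} to prove that the principal component is Cohen--Macaulay. In the same case, Ghorpade, Jonov and Sethuraman \cite{GJS14} showed that its Hilbert series is $H_1(z)^2$ and that it is Gorenstein exactly when $m=n$. Further small cases of maximal minors were computed in \cite{CZ25,CXZ25}. These works raise two questions that, to our knowledge, have remained open. Is the principal component always Cohen--Macaulay? Is its Hilbert series always $H_r(z)^k$?

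We answer both affirmatively, and we treat all the other components as well. Our starting point is the observation of Song \cite{Son26}, made for high-order diffusion models, that the Leibniz rule factors the $(i-1)$-th derivative of a rank-$r$ product $U(t)V(t)^\top$ through a space of dimension $ir$. The same factorization carries all the lower derivatives with it. For a polynomial matrix $M(t)=\sum_h M_ht^h$, let
\[
T_i(M)=\begin{bmatrix}M_0&&&\\ M_1&M_0&&\\ \vdots&\ddots&\ddots&\\ M_{i-1}&\cdots&M_1&M_0\end{bmatrix}
\]
be the matrix of multiplication by $M(t)$ modulo $t^i$. The Leibniz rule reads $T_i(UV^\top)=T_i(U)\,T_i(V^\top)$, so $\rank T_i(UV^\top)\le ir$. We allow each order to contribute its own rank, and we let the contributions accumulate.

\begin{definition}[cascade variety]
A rank profile is a sequence of integers $\rr=(r_1,\dots,r_k)$ with $0\le r_1\le\dots\le r_k\le m$. Its cascade variety is the closed set
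\[
Z_\rr=\{L\in\cM : \rank T_i(L)\le r_1+\dots+r_i \text{ for all } i\in[k]\},
\]
with the reduced structure. We put $d_j=\sum_{i=1}^k(j-r_i)_+$, where $x_+=\max\{x,0\}$.
\end{definition}

Here $[k]=\{1,\dots,k\}$. Components always carry the reduced structure, and all $mnk$ variables of $\F[\cM]$ have degree one. Our main result is the following.

\begin{theorem}[main result]\label{thm:main}
Every irreducible component of $X_{r,k}$ is a cascade variety, and the principal component is $Z_{(r,\dots,r)}$. For every rank profile $\rr$, the following statements hold.
\begin{enumerate}
\item[1)] $Z_\rr$ is irreducible, normal and Cohen--Macaulay. It has rational singularities in characteristic zero, and it is strongly $F$-regular in positive characteristic.
\item[2)] The Hilbert series of $\F[Z_\rr]$ is $H_{r_1}(z)H_{r_2}(z)\cdots H_{r_k}(z)$.
\item[3)] In characteristic zero, the prime ideal of $Z_\rr$ is generated by the coefficients of $t^e$ in the $j\times j$ minors of $L(t)$, for $j\in[m]$ and $0\le e<d_j$.
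\end{enumerate}
\end{theorem}

The three parts are Theorems~\ref{thm:sing}, \ref{thm:hilb} and~\ref{thm:eq}, and the first sentence is Lemma~\ref{lem:components}. The proofs use published theorems on nilpotent orbit closures and on direct summands, which we state as Facts. We do not prove part 3) in positive characteristic, and we do not decide whether the whole scheme $X_{r,k}$ is reduced when it is reducible.

\paragraph{Passing to components is necessary}
Take $m=n=3$, $r=1$ and $k=2$. The principal component has dimension $10$, and $\rank T_2(L)\le2$ on it. Every other point of $X_{1,2}$ lies in the $9$-dimensional space $\{L_0=0\}\subseteq X_{1,2}$, on which $\rank T_2(L)=\rank L_1$ is generically $3$. So two components of different dimensions meet at the origin, and the jet scheme itself is not Cohen--Macaulay.

\paragraph{Normality fails for symmetric matrices}
The theorem is not a formal consequence of the good properties of $X_r$. In characteristic zero, the symmetric $2\times2$ matrices of rank at most one form a quadric cone with a rational singularity. For $k=2$, the coordinate ring of the principal component is generated by the entries of $L_0=uu^\top$ and $L_1=uv^\top+vu^\top$. The element $w=u_1v_2-u_2v_1$ is not in this ring, since the entries of $L_1$ are symmetric in $u$ and $v$. But $w^2=-\det L_1$ and $(L_0)_{11}w=(L_0)_{11}(L_1)_{12}-(L_0)_{12}(L_1)_{11}$, so the ring is not normal. This is an instance of a criterion from \cite{EMY03}.

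\subsection{Rank pattern of a jet}

We first translate the cascading rank bounds into divisibility of minors. The link between block Toeplitz ranks and the Smith form is classical in systems theory \cite{VDV79}.

\begin{lemma}[rank bounds and minors]\label{lem:smith}
Let $M(t)$ be a $p\times q$ polynomial matrix with $p\le q$, and let $0\le b_1\le\dots\le b_\ell$ be integers. The following conditions are equivalent.
\begin{enumerate}
\item[1)] For every $i\in[\ell]$, we have $\rank T_i(M)\le b_1+\dots+b_i$.
\item[2)] For every $j\in[p]$, each $j\times j$ minor of $M(t)$ vanishes at $t=0$ to order at least $\sum_{h=1}^{\ell}(j-b_h)_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t^{\lambda_1},\dots,t^{\lambda_p}$ be the diagonal of the Smith form of $M$ over $\F[[t]]$, where $\lambda_1\le\dots\le\lambda_p\le\infty$. Put $o_j=\lambda_1+\dots+\lambda_j$ and $s_i=b_1+\dots+b_i$, with $o_0=s_0=0$. Then $o_j$ is the least order of a $j\times j$ minor. Multiplying $M$ by invertible matrices over $\F[[t]]$ does not change $\rank T_i(M)$. Since both $\lambda$ and $b$ are nondecreasing, we have
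\[
\rank T_i(M)=\sum_{j=1}^p(i-\lambda_j)_+=\max_{0\le j\le p}(ij-o_j),
\qquad
\sum_{h=1}^{\ell}(j-b_h)_+=\max_{0\le i\le \ell}(ij-s_i).
\]
Hence each condition says that $ij\le s_i+o_j$ for all $0\le i\le\ell$ and $0\le j\le p$.
\end{proof}

In particular, $L\in Z_\rr$ if and only if, for each $j\in[m]$, all $j\times j$ minors of $L(t)$ are divisible by $t^{d_j}$.

\subsection{Nilpotent matrices that record the rank pattern}

Fix a rank profile $\rr$, and put $N=m+n$ and $D=kN$. We extend $\rr$ by its mirror image:
\[
(b_1,\dots,b_{2k})=(r_1,\dots,r_k,\,N-r_k,\dots,N-r_1),\qquad c_h=N-b_h .
\]
Since $r_k\le m\le N/2$, the sequence $b$ is nondecreasing. So $c$ is nonincreasing, and its sum is $D$. For $j\in[N]$ we put
\begin{equation}\label{eq:e}
e_j=\sum_{h=1}^{2k}(j-b_h)_+=\sum_{i=1}^k\big(j-\min\{j,\,N-j,\,r_i\}\big).
\end{equation}
For the second equality, evaluate $(j-r_i)_++(j-N+r_i)_+$ in the three ranges $j\le r_i$, $r_i\le j\le N-r_i$ and $j\ge N-r_i$. Note that $e_j=d_j$ for $j\le m$. Define the reduced closed set
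\[
\cN=\{A\in\F^{D\times D} : \dim\ker A^h\ge c_1+\dots+c_h\text{ for all }h\in[2k]\}.
\]
The matrices for which all these inequalities are equalities form one nilpotent conjugacy class $\cN^\circ$.

\begin{fact}[nilpotent orbit closures]\label{fac:orbit}
The variety $\cN$ is the closure of $\cN^\circ$ \cite{Ger59}, and it is normal \cite{KP79,Don90}. In characteristic zero it has rational singularities \cite{KP79}. In positive characteristic it is strongly $F$-regular, because it is open in a Schubert variety of the affine Grassmannian of $\GL_D$ \cite{Lus81}, and these Schubert varieties are globally $F$-regular \cite{Cas22}.
\end{fact}

Let $\cP$ be the affine space of $N\times N$ polynomial matrices $P(t)=t^kI_N+P_{k-1}t^{k-1}+\dots+P_0$. Division with remainder identifies $\F[t]^N/P\,\F[t]^N$ with the space $\F^D$ of vectors of degree less than $k$. Multiplication by $t$ then has the block companion matrix
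\[
C(P)=\begin{bmatrix}0&&&-P_0\\ I_N&\ddots&&-P_1\\ &\ddots&0&\vdots\\ &&I_N&-P_{k-1}\end{bmatrix}.
\]
The matrices $tI_D-C(P)$ and $P(t)$ present the same module, and this remains true when the entries of the $P_i$ are indeterminates. In particular, the characteristic polynomial of $C(P)$ is $\det P(t)$. Reducing the module modulo $t^h$, or modulo $t-a$ with $a\in\F$, gives
\begin{equation}\label{eq:comp}
\dim\ker C(P)^h=hN-\rank T_h(P),\qquad \dim\ker(C(P)-aI_D)=N-\rank P(a).
\end{equation}
Companion matrices form a slice for conjugation, as in the work of Mirkovi\'c and Vybornov \cite{MV22}. We prove the version that we need.

\begin{lemma}[companion slice]\label{lem:slice}
Let $\nu\in\{0,1\}$, and let $\Sigma\subseteq\F^{D\times D}\times\F^{\nu}$ be an irreducible closed subvariety that is stable under conjugation on the first factor. Let $\Sigma'\subseteq\cP\times\F^\nu$ be its scheme-theoretic preimage under $C\times\mathrm{id}$. Then $\GL_D\times\Sigma'$ is isomorphic to a principal open subset of $\Sigma\times\F^{D\times N}$. In particular, if $\Sigma'$ is nonempty, then it is reduced and irreducible.
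\end{lemma}

\begin{proof}
Let $\Omega$ be the principal open set of pairs $(A,B)\in\F^{D\times D}\times\F^{D\times N}$ for which $[B,AB,\dots,A^{k-1}B]$ is invertible. Let $E$ be the first block column of $I_D$. Since $[E,C(P)E,\dots,C(P)^{k-1}E]=I_D$, the formula
\[
(g,P)\mapsto\big(gC(P)g^{-1},\,gE\big)
\]
defines a morphism $\GL_D\times\cP\to\Omega$. It is an isomorphism. Indeed, given $(A,B)\in\Omega$, put $g=[B,AB,\dots,A^{k-1}B]$. Then $g^{-1}Ag$ is a block companion matrix, and its last block column determines $P$. Since $\Sigma$ is stable under conjugation, this isomorphism, multiplied by $\F^\nu$, identifies $\GL_D\times\Sigma'$ with the part of $\Sigma\times\F^{D\times N}$ on which $(A,B)\in\Omega$.
\end{proof}

Let $W\subseteq\cP$ be the scheme-theoretic preimage of $\cN$ under $C$. By \eqref{eq:comp}, its points are the $P$ with $\rank T_h(P)\le b_1+\dots+b_h$ for all $h\in[2k]$. Lemma~\ref{lem:smith} therefore gives
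\begin{equation}\label{eq:W}
P\in W\iff\text{for each $j\in[N]$, all $j\times j$ minors of $P(t)$ are divisible by $t^{e_j}$.}
\end{equation}
Since $e_j\le kj$, we have $t^kI_N\in W$. So $W$ is an irreducible variety, by Fact~\ref{fac:orbit} and Lemma~\ref{lem:slice}.

\subsection{Retraction onto the cascade variety}

Define $\iota:\cM\to\cP$ and $\rho:\cP\to\cM$ by
\[
\iota(L)=\begin{bmatrix}t^kI_m&L(t)\\0&t^kI_n\end{bmatrix},\qquad
\rho(P)=\text{the upper right $m\times n$ block of $P(t)$}.
\]
Then $\rho\circ\iota$ is the identity. Let $J\subseteq\F[\cM]$ be the ideal generated by the coefficients of $t^e$, $e<d_j$, in the $j\times j$ minors of $L(t)$, for $j\in[m]$. Let $K\subseteq\F[\cP]$ be the ideal generated by the coefficients of $t^e$, $e<e_j$, in the $j\times j$ minors of $P(t)$, for $j\in[N]$. By Lemma~\ref{lem:smith} and \eqref{eq:W}, their zero sets are $Z_\rr$ and $W$.

\begin{lemma}[retraction]\label{lem:retract}
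We have $\rho^*(J)\subseteq K$ and $\iota^*(K)\subseteq J$. Consequently, $\iota(Z_\rr)\subseteq W$ and $\rho(W)=Z_\rr$.
\end{lemma}

\begin{proof}
\textbf{The map $\rho$:} For $j\le m$, a $j\times j$ minor of $\rho(P)$ is a $j\times j$ minor of $P$, and $d_j=e_j$. So $\rho^*$ sends the generators of $J$ to generators of $K$.

\textbf{The map $\iota$:} Consider a $j\times j$ submatrix of $\iota(L)$. Let $R_1\subseteq[m]$ and $R_2\subseteq[n]$ index its rows in the two blocks, and let $S_1\subseteq[m]$ and $S_2\subseteq[n]$ index its columns. It has a zero column unless $S_1\subseteq R_1$, and a zero row unless $R_2\subseteq S_2$. If both inclusions hold, we expand along the columns in $S_1$ and the rows in $R_2$. The determinant is
\[
\pm\,t^{k(j-h)}\det L[R_1\setminus S_1,\;S_2\setminus R_2],\qquad\text{where } h=|R_1\setminus S_1|=|S_2\setminus R_2| .
\]
Here $h\le j$, and $j+h=|R_1|+|S_2|\le N$. Modulo $J$, this determinant vanishes at $t=0$ to order at least
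\[
k(j-h)+d_h=\sum_{i=1}^k\big(j-\min\{h,r_i\}\big)\ge e_j ,
\]
where we used $h\le\min\{j,N-j\}$ and \eqref{eq:e}. Hence $\iota^*(K)\subseteq J$.

Passing to zero sets gives $\rho(W)\subseteq Z_\rr$ and $\iota(Z_\rr)\subseteq W$. The first inclusion is an equality because $\rho\circ\iota$ is the identity.
\end{proof}

\begin{fact}[direct summands, \cite{Bou87,HH89}]\label{fac:summand}
Let $R\subseteq R'$ be finitely generated $\F$-domains such that $R$ is a direct summand of $R'$ as an $R$-module. In characteristic zero, if $R'$ has rational singularities, then so does $R$. In positive characteristic, if $R'$ is strongly $F$-regular, then so is $R$.
\end{fact}

We also use the standard facts that both properties are preserved by adjoining variables and by localization, and that both imply normality and the Cohen--Macaulay property.

\begin{theorem}[singularities]\label{thm:sing}
The variety $Z_\rr$ is irreducible. It has rational singularities in characteristic zero and is strongly $F$-regular in positive characteristic. In particular, it is normal and Cohen--Macaulay.
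\end{theorem}

\begin{proof}
It is irreducible because it is the image of $W$. By Lemma~\ref{lem:retract}, we have morphisms of varieties
\[
Z_\rr\to\GL_D\times W\to Z_\rr,\qquad L\mapsto(I_D,\iota(L)),\qquad (g,P)\mapsto\rho(P),
\]
whose composite is the identity. So $\F[Z_\rr]$ is a direct summand of $\F[\GL_D\times W]$. By Lemma~\ref{lem:slice}, the latter ring is a localization of a polynomial ring over $\F[\cN]$. Facts~\ref{fac:orbit} and~\ref{fac:summand} now give the result.
\end{proof}

\subsection{Hilbert series computation}

To explain the product formula, we replace the $k$ Taylor coefficients at one point by the values at $k$ nearby points, and then let the points collide. Collisions of this kind underlie the fusion products of Feigin and Loktev \cite{FL99}. The difficulty is to show that the limit scheme is reduced, and the retraction transfers this question to $\cN$.

Fix distinct $\alpha_1,\dots,\alpha_k\in\F$, and put $(\beta_1,\dots,\beta_{2k})=(\alpha_1,\dots,\alpha_k,\alpha_k,\dots,\alpha_1)$. Let $\mathrm{Fl}$ be the variety of flags $0=E_0\subseteq E_1\subseteq\dots\subseteq E_{2k}=\F^D$ with $\dim E_h/E_{h-1}=c_h$. Define
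\[
Y=\{(E_\bullet,A,s)\in\mathrm{Fl}\times\F^{D\times D}\times\F : (A-s\beta_hI_D)E_h\subseteq E_{h-1}\text{ for all }h\in[2k]\}.
\]
This is a homogeneous vector bundle over the projective variety $\mathrm{Fl}$. So its image $\wt\cN\subseteq\F^{D\times D}\times\F$ is closed, irreducible and stable under conjugation. We give it the reduced structure. This deformation of $\cN$ is standard \cite{BK79,ES89,MvdK92}, and we include a proof of the property that we use.

\begin{lemma}[reduced special fiber]\label{lem:fiber}
Restriction to $s=0$ gives an isomorphism $\F[\wt\cN]/(s)\cong\F[\cN]$.
\end{lemma}

\begin{proof}
The function $s$ is a nonzero linear form on each fiber of $Y\to\mathrm{Fl}$. So its zero scheme $Y_0$ is a vector bundle over $\mathrm{Fl}$, and is smooth and irreducible. On $Y_0$ we have $E_h\subseteq\ker A^h$, so projection gives a proper morphism $Y_0\to\cN$. Over the dense open set $\cN^\circ$ it has the inverse $A\mapsto(\ker A^h)_h$. Since $\cN$ is normal, $\Gamma(Y_0,\mathcal O_{Y_0})=\F[\cN]$.

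Let $R=\Gamma(Y,\mathcal O_Y)$, with the nonnegative grading by degree along the fibers. A function that vanishes on $Y_0$ is divisible by $s$. So in
\[
\F[\F^{D\times D}]\to R/(s)\to\Gamma(Y_0,\mathcal O_{Y_0})=\F[\cN],
\]
the second map is injective. The composite is surjective, so the second map is an isomorphism and the first is surjective. Since $s$ has degree one, induction on the degree shows that $\F[\F^{D\times D}\times\F]\to R$ is surjective. Its kernel is the ideal of $\wt\cN$. Hence $R=\F[\wt\cN]$, and the lemma follows.
\end{proof}

\begin{theorem}[product formula]\label{thm:hilb}
The Hilbert series of $\F[Z_\rr]$ is $\prod_{i=1}^kH_{r_i}(z)$.
\end{theorem}

\begin{proof}
Let
\[
\wt Z^\circ=\{(L,s)\in\cM\times\F^\times : \rank L(s\alpha_i)\le r_i\text{ for all }i\in[k]\},
\]
and let $\wt Z$ be its reduced closure in $\cM\times\F$. The set $\wt Z^\circ$ is closed in $\cM\times\F^\times$, so it is the part of $\wt Z$ where $s\neq0$. By Lagrange interpolation,
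\begin{equation}\label{eq:interp}
\wt Z^\circ\cong X_{r_1}\times\dots\times X_{r_k}\times\F^\times
\end{equation}
through a map that is linear in $L$. Let $\wt W\subseteq\cP\times\F$ be the scheme-theoretic preimage of $\wt\cN$. Lemma~\ref{lem:fiber} gives $\F[\wt W]/(s)=\F[W]$. In particular $\wt W$ is nonempty, so it is an irreducible variety by Lemma~\ref{lem:slice}. Put $p_s(t)=\prod_{i=1}^k(t-s\alpha_i)$, and define
\[
\wt\iota(L,s)=\left(\begin{bmatrix}p_s(t)I_m&L(t)\\0&p_s(t)I_n\end{bmatrix},\,s\right),\qquad \wt\rho(P,s)=(\rho(P),s).
\]
Again $\wt\rho\circ\wt\iota$ is the identity.

\textbf{The map $\wt\iota$ sends $\wt Z$ into $\wt W$:} It suffices to treat $(L,s)\in\wt Z^\circ$. Write $\wt\iota(L,s)=(P,s)$ and $A=C(P)$. Since $\det P=p_s^N$, we have $\F^D=V_1\oplus\dots\oplus V_k$, where $V_i$ is the $N$-dimensional generalized eigenspace of $A$ for $s\alpha_i$. Let $A_i$ be the restriction of $A-s\alpha_iI_D$ to $V_i$. The matrix $p_s^2P^{-1}$ has polynomial entries, so $p_s(A)^2=0$, and hence $A_i^2=0$. By \eqref{eq:comp},
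\[
\rank A_i=\rank P(s\alpha_i)=\rank L(s\alpha_i)\le r_i .
\]
Thus $\dim\im A_i\le N-r_i\le\dim\ker A_i$, and we can choose $U_i$ with $\im A_i\subseteq U_i\subseteq\ker A_i$ and $\dim U_i=N-r_i$. Build a flag by adding $U_1,\dots,U_k$ in this order, and then enlarging $U_i$ to $V_i$ for $i=k,k-1,\dots,1$. Every member of this flag is $A$-invariant. The $h$-th quotient has dimension $c_h$, and $A$ acts on it as the scalar $s\beta_h$. Hence $(A,s)\in\wt\cN$.

\textbf{The map $\wt\rho$ sends $\wt W$ into $\wt Z$:} By the previous step, $\wt W$ has points with $s\ne0$. They are dense, so it suffices to treat such a point $(P,s)$. Choose a flag with $(E_\bullet,C(P),s)\in Y$. For $i\in[k]$, the matrix $C(P)-s\alpha_iI_D$ maps $E_i$ into $E_{i-1}$, so its kernel has dimension at least $c_i=N-r_i$. By \eqref{eq:comp}, $P(s\alpha_i)$ has rank at most $r_i$, and so does its upper right block. Hence $\wt\rho(P,s)\in\wt Z^\circ$.

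\textbf{The special fiber:} Since $\wt Z$ and $\wt W$ are reduced, we obtain $\F[s]$-algebra maps $\F[\wt Z]\to\F[\wt W]\to\F[\wt Z]$ whose composite is the identity. The composite is still the identity modulo $s$, so $\F[\wt Z]/(s)\to\F[W]$ is injective. Therefore the surjection $\F[\cM]\to\F[\wt Z]/(s)$ has the same kernel as $\rho^*:\F[\cM]\to\F[W]$. This kernel is the ideal of $\rho(W)=Z_\rr$. We conclude that $\F[\wt Z]/(s)=\F[Z_\rr]$.

\textbf{Comparing the fibers:} Grade $\F[\wt Z]$ by the degree in $L$, giving $s$ degree zero. Each graded piece is a finitely generated $\F[s]$-module. It is torsion-free by \eqref{eq:interp} and the density of $\wt Z^\circ$, and hence it is free. So $\F[\wt Z]/(s)$ and $\F[\wt Z]/(s-1)$ have the same Hilbert series. By \eqref{eq:interp}, the second ring is $\F[X_{r_1}]\otimes\dots\otimes\F[X_{r_k}]$.
\end{proof}

\begin{remark}
The last step applies to each weight space of the diagonal torus of $\GL_m\times\GL_n$. So in characteristic zero, $\F[Z_\rr]$ and $\bigotimes_i\F[X_{r_i}]$ are isomorphic as graded representations of $\GL_m\times\GL_n$.
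\end{remark}

\subsection{Defining equations}

We use Weyman's theorem on the ideals of nilpotent orbit closures, in the form proposed by Tanisaki \cite{Tan82}.

\begin{fact}[equations of orbit closures, \cite{Wey89}]\label{fac:weyman}
Suppose that $\F$ has characteristic zero. For $q\in[D]$, let $\theta_q$ be the least order at $t=0$ of a $q\times q$ minor of $tI_D-A_0$, where $A_0\in\cN^\circ$. Then the ideal of $\cN$ is generated by the coefficients of $t^e$ in the $q\times q$ minors of $tI_D-A$, for $q\in[D]$ and $e<\theta_q$.
\end{fact}

Weyman's list of generators is shorter; see also \cite[Section 8.2]{Wey03}. It consists of the non-leading coefficients of the characteristic polynomial, and of irreducible representations of $\GL_D$ whose highest weight vectors are among the coefficients above. The form stated here follows, because those coefficients vanish on $\cN$ and span a space that is stable under conjugation.

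\begin{theorem}[equations]\label{thm:eq}
In characteristic zero, $J$ is the prime ideal of $Z_\rr$.
\end{theorem}

\begin{proof}
A matrix $A_0\in\cN^\circ$ has $c_h$ Jordan blocks of size at least $h$. In particular it has at most $N$ blocks, so $\theta_q=0$ for $q\le D-N$. Pad the list of block sizes with zeros to length $N$. Its $j$-th smallest entry is then $\#\{h: c_h\ge N-j+1\}=\#\{h:b_h<j\}$. Summing the $j$ smallest entries gives $\theta_{D-N+j}=\sum_h(j-b_h)_+=e_j$.

Over $\F[\cP][t]$, the matrices $tI_D-C(P)$ and $P(t)$ present the same module. By the invariance of Fitting ideals, the minors of size $D-N+j$ of the first generate the same ideal as the minors of size $j$ of the second. The ideal of $\F[\cP]$ generated by the coefficients of $t^e$, $e<e_j$, is therefore also the same for these two sets of minors. So Fact~\ref{fac:weyman} shows that $K$ is the ideal of the scheme $W$. In particular, $\F[\cP]/K$ is a domain.

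By Lemma~\ref{lem:retract}, the maps $\rho^*$ and $\iota^*$ induce $\F[\cM]/J\to\F[\cP]/K\to\F[\cM]/J$, with composite the identity. Hence $\F[\cM]/J$ embeds in a domain. So $J$ is prime, and its zero set is $Z_\rr$.
\end{proof}

\subsection{Components of the jet scheme}

It remains to match the components of $X_{r,k}$ with cascade varieties. This set-theoretic step also follows from the description in \cite{Doc13}.

\begin{lemma}[components are cascade varieties]\label{lem:components}
Every irreducible component of $X_{r,k}$ equals $Z_\rr$ for some rank profile $\rr$. The principal component is
\[
Z_{(r,\dots,r)}=\{L\in\cM:\rank T_k(L)\le kr\}.
\]
\end{lemma}

\begin{proof}
Let $L\in\cM$ have Smith exponents $\lambda_1\le\dots\le\lambda_m$, and define its rank profile $\rr(L)$ by $r_i=\#\{j:\lambda_j<i\}$. Then $\rank T_i(L)=r_1+\dots+r_i$, so $L\in Z_{\rr(L)}$. For this profile we have $d_j=\sum_{h\le j}\min\{\lambda_h,k\}$.

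The point $L$ lies in $X_{r,k}$ exactly when $\lambda_1+\dots+\lambda_{r+1}\ge k$. In that case $d_{r+1}\ge k$, so $Z_{\rr(L)}\subseteq X_{r,k}$ by Lemma~\ref{lem:smith}. Thus $X_{r,k}$ is, as a set, a finite union of cascade varieties. These are irreducible by Theorem~\ref{thm:sing}, so every component is one of them.

A point $L$ lies in $X_{r,k}$ and has $\rank L_0=r$ exactly when $\lambda_1=\dots=\lambda_r=0$ and $\lambda_{r+1}\ge k$, that is, when $\rr(L)=(r,\dots,r)$. These points form a nonempty open subset of the irreducible variety $Z_{(r,\dots,r)}$, which is therefore their closure. Finally, $\rr(L)$ is nondecreasing for every $L$, so $\rank T_k(L)\le kr$ implies $\rank T_i(L)\le ir$ for all $i\in[k]$.
\end{proof}

Thus a single Leibniz bound cuts out the principal component as a set. This completes the proof of Theorem~\ref{thm:main}. We finish by extending the results of \cite{Jon11,GJS14} to every rank and every order.

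\begin{theorem}[principal component]
Let $1\le r<m\le n$ and $k\ge1$. The principal component of $X_{r,k}$ is normal and Cohen--Macaulay. Its Hilbert series is $H_r(z)^k$, its degree is $(\deg X_r)^k$, and it is Gorenstein if and only if $m=n$. If $\F$ has characteristic zero and $r=m-1$, then the ideal defining $X_{r,k}$ is prime, so these conclusions hold for the jet scheme itself.
\end{theorem}

\begin{proof}
Normality, the Cohen--Macaulay property and the Hilbert series are given by Theorem~\ref{thm:main}. Write $H_r(z)=f(z)/(1-z)^{\dim X_r}$. The degree of the principal component is then $f(1)^k=(\deg X_r)^k$.

\textbf{Gorenstein property:} By Stanley's theorem \cite{Sta78}, a standard graded Cohen--Macaulay domain is Gorenstein if and only if the numerator of its Hilbert series, in lowest terms, is palindromic. Let $f^*(z)=z^{\deg f}f(1/z)$. Since $f^*(1)=f(1)>0$, we have $(f^*)^k=f^k$ if and only if $f^*=f$. So the principal component is Gorenstein exactly when $X_r$ is. For $1\le r<m$, this happens exactly when $m=n$ \cite{BV88}.

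\textbf{Maximal minors:} For $\rr=(m-1,\dots,m-1)$, we have $d_j=0$ for $j<m$, and $d_m=k$. So $J$ is the ideal that defines $X_{m-1,k}$, and it is prime by Theorem~\ref{thm:eq}.
\end{proof}

\end{document}
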